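# Quadratic Logistic Regression in Linear Time: One Visible Variable Reveals the Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery in logistic regression when the log-odds are a sparse quadratic polynomial of $p$ independent variables, multiplied by a scale $\gamma$. Shanmugam, Kocaoglu, Dimakis and Sanghavi found the relevant variables in time linear in $p$, for all but finitely many $\gamma$, assuming biased Boolean variables and a unique sign property. We replace these assumptions by a necessary and sufficient condition, valid over any finite alphabet. In the absence of fair coins, an iterated correlation test finds *all* relevant variables as soon as *one* of them is marginally dependent on the label. For every quadratic polynomial, this condition fails for at most one value of the intercept. When it fails, statistical query algorithms need quadratically many queries. We also prove a finite sample bound for the logistic link. When the log-odds have bounded mean square, it is polynomial in the sparsity for most scales. The earlier bound was exponential and applied to a piecewise linear link.

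## 1 Introduction

Let $X_1,\dots,X_p$ be independent, non-constant predictors with values in a finite set $\mathcal X\subset[-1,1]$. Their distributions are unknown and may differ. A label $Y\in\{0,1\}$ is drawn according to

$$
\Pr(Y=1\mid X=x)=\sigma(\gamma f(x)),\qquad f(x)=c+\sum_j\alpha_jx_j+\sum_{i\le j}\beta_{ij}x_ix_j, \tag{1}
$$

where $\sigma(t)=e^t/(1+e^t)$ and $\gamma>0$. The polynomial has at most $s$ non-constant terms. Its *weak support* $S$ is the set of variables on which it depends, and we assume $r=|S|\ge1$. Note that $r\le 2s$.

Fitting (1) directly involves order $p^2$ features. Once $S$ is known, only $O(r^2)$ features remain. The computational problem is therefore to find $S$ without inspecting all pairs.

Shanmugam et al. [1] showed that the non-linearity of $\sigma$ can make this possible. Their main theorem [1, Theorem 5.1] concerns $\pm1$ variables with biases away from $0$, $1/2$ and $1$. It assumes the *unique sign property* (USP) at a non-zero value $v$ of $f$: the value $-v$ is not taken, and the event $f=v$ determines the sign of every monomial of $f$. Depending on the structure of $f$, this is required at one non-zero value or at all of them. The conclusion is that each relevant variable is correlated with $Y$ for all but finitely many $\gamma\in[0,1]$. The theorem does not bound the size of these correlations, and non-binary variables are treated in [1] only by experiment.

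### 1.1 Our Contributions

**Algorithm:** We multiply the label by monomials of degree at most two in the variables found so far, and correlate the product with each remaining variable. On $n$ samples this takes time $O(|\mathcal X|r^2pn)$. For Boolean variables, that is a factor $r^2$ more than the test of [1].

**Analysis:** Theorem 5.1 determines the output for every quadratic $f$, every product distribution on a finite alphabet, and all but finitely many $\gamma$. Recovery succeeds on all the USP models of [1]. More generally, if no relevant variable is a fair coin, it succeeds for *all* coefficients $\alpha,\beta$ and all intercepts $c$ except at most one. Proposition 5.2 shows that the models left out are hard for every statistical query algorithm.

**Sample complexity:** Theorem 6.1 is quantitative, and only the scalar $\gamma$ is required to be typical. Suppose the non-zero coefficients are bounded above and below as in [1], and the intercept is away from its exceptional value. Among the scales at which the root mean square of $\gamma f$ is at most $\Gamma\ge1$, all but a fraction $\eta$ need only
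$$
n=(s\Gamma/\eta)^{O(\Gamma)}\log p
$$
samples. An exponential dependence on $\Gamma$ is unavoidable.

### 1.2 Related Work

The closest work is [1]. Its finite sample result [1, Theorem 6.1] replaces $\sigma$ by a piecewise linear function and assumes that all signed sums of the coefficients are bounded away from zero. The resulting bound is exponential in $r$.

Growing the support one variable at a time is an established idea. Li and Liu [2] prove that forward selection is consistent for quadratic logistic models with bounded support size, *assuming* that the variables are stepwise detectable. Abbe, Boix-Adserà and Misiakiewicz [3] and Joshi, Misiakiewicz and Srebro [4] describe the query complexity of a fixed sparse model by its leap exponent, with constants that depend on the model. Our algorithm is a leap-one procedure in their sense, and Proposition 5.2 adapts their lower bound. Our contribution is to decide which models (1) have leap one, and to bound the signal uniformly over them.

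Fan, Kong, Li and Lv [5] screen interactions in a linear model by correlating $Y^2$ with $X_j^2$. Identity (4) below is a version of their Proposition 1. Squaring a binary label gives no new information, so we must reach this quantity through the link function.

Smoothed analyses of junta learning [6, 7, 8] allow arbitrary functions of $r$ variables. They randomly perturb the distribution of every coordinate, and their bounds are exponential in $r$. We keep the distribution fixed. Small-ball estimates for analytic functions [9] were used in [7] to bound correlations from below, and Lemma A.3 follows that idea. The integration by parts in Lemma A.1 is in the style of the Stein–Tikhomirov method [10]. Finally, fast or sketched matrix multiplication can locate interacting pairs in sub-quadratic time [11, 12].

## 2 Problem Statement

**Problem.** For which models (1) can $S$ be recovered in time nearly linear in $p$, for typical $\gamma$? How many samples are needed?

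Write $\|\cdot\|$ for the $L^2$ norm and $\operatorname{sd}$ for the standard deviation. Put
$$
Z_j=\frac{X_j-\mathbb EX_j}{\operatorname{sd}(X_j)},\qquad L_j=\operatorname{span}\{Z_j,\,Z_j^2-1\}.
$$
Call $X_j$ a *fair coin* if it takes two values with equal probability, or equivalently if $Z_j^2=1$. By independence, $f$ has the orthogonal decomposition

$$
f=m+\sum_{j\in S}\ell_j+\sum_{i<j}b_{ij}Z_iZ_j,\qquad m=\mathbb Ef,\quad \ell_j\in L_j. \tag{2}
$$

We set $b_{ji}=b_{ij}$ and $b_{jj}=0$. The *interaction graph* has vertex set $S$ and an edge $\{i,j\}$ whenever $b_{ij}\neq0$.

A *test* is a covariance
$$
\rho_\gamma(A,j,k)=\operatorname{Cov}(YA,X_j^k)=\mathbb E\big[\sigma(\gamma f)\,A\,(X_j^k-\mathbb EX_j^k)\big],
$$
where $1\le k\le|\mathcal X|$ and $A$ is a monomial of degree at most two that does not involve $X_j$. It is a test *at $T$* if the variables of $A$ lie in $T$ and $j\notin T$. It is *marginal* if $A=1$.

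## 3 Simple Examples: One Variable Helps to Find Another

Let $X_1,\dots,X_4$ be i.i.d. biased signs. First take $f=c+x_1(x_2-x_3)$. Since $X_2-X_3$ is symmetric, $Y$ is independent of $X_1$ for every $c$ and $\gamma$. No marginal test finds $X_1$. However, for small $\gamma$ the label is correlated with $X_2$, and $YX_2$ is correlated with $X_1$.

Next take $f_0=(x_1-x_2)(x_3-x_4)$. Given any one variable, $f_0$ is symmetric, so all marginal tests vanish. Now add a fair sign $X_5$ and take $f=f_0+x_5$. Each of $X_1,\dots,X_4$ is still independent of $Y$. But $X_5$ is visible, and
$$
\mathbb E[f^3X_5Z_1]=3\,\mathbb E[f_0^2Z_1]\ne0 .
$$
Because $\sigma$ has a cubic term, $YX_5$ is correlated with $X_1$ for small $\gamma$. Thus $X_5$ reveals variables in a different component of the interaction graph.

### 3.1 Key Idea: Why does one variable suffice?

Suppose that $T\subsetneq S$ has been found, and let $U=S\setminus T$. Split (2) as $f=g+\ell+w+q$, where
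$$
g=\mathbb E[f\mid X_T],\qquad \ell=\sum_{j\in U}\ell_j,\qquad w=\sum_{i\in T,\,j\in U}b_{ij}Z_iZ_j,\qquad q=\sum_{i<j\text{ in }U}b_{ij}Z_iZ_j .
$$
Define
$$
\tau=\operatorname{sd}(g),\qquad d_j=\sum_{i\in U}b_{ij}^2,\qquad V=\sum_{j\in U}d_j(Z_j^2-1),\qquad D=\|V\|.
$$
Let $\mathcal H_T$ be the span of the products $P\Lambda$, where $P$ is a polynomial of degree at most two in $X_T$ and $\Lambda\in\bigoplus_{j\in U}L_j$. For $\Psi\in\mathcal H_T$, the quantity $\mathbb E[Y\Psi]$ is a fixed linear combination of tests at $T$. Near $\gamma=0$,

$$
\mathbb E[Y\Psi]=\frac{\gamma}{4}\,\mathbb E[f\Psi]-\frac{\gamma^3}{48}\,\mathbb E[f^3\Psi]+\cdots . \tag{3}
$$

If $\ell+w\neq0$, the choice $\Psi=\ell+w$ makes the first coefficient non-zero. Otherwise we use $V$. Since $\mathbb E[q^2\mid X_j]=\mathbb Eq^2+d_j(Z_j^2-1)$ for $j\in U$, we have

$$
\mathbb EV=\mathbb E[qV]=0,\qquad \mathbb E[q^2V]=D^2. \tag{4}
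$$

As $g$ is independent of $(q,V)$, expanding the cube gives

$$
\mathbb E\big[(g+q)^3(g-m)V\big]=3\tau^2D^2. \tag{5}
$$

So any variation in the known part $g$ exposes the unknown part $q$, unless $q$ involves only fair coins.

The first variable needs a separate argument. Write $\ell_\emptyset,q_\emptyset,V_\emptyset$ for the objects above when $T=\emptyset$. Define the *critical mean*
$$
m^*=-\frac{\mathbb E[q_\emptyset^3V_\emptyset]}{3\|V_\emptyset\|^2},
$$
with $m^*=0$ if $V_\emptyset=0$. It does not depend on $c$. By (4),

$$
\mathbb E\big[(m+q_\emptyset)^3V_\emptyset\big]=3(m-m^*)\|V_\emptyset\|^2 . \tag{6}
$$

## 4 Algorithm

**Algorithm 1: Iterated Correlation Test**

*Input:* $n$ independent samples and a threshold $\varepsilon$.

1. Set $T=\emptyset$.
2. Choose a monomial $A$ of degree at most two in $X_T$ that has not been used yet. The first one is $A=1$.
3. For all $j\notin T$ and $k\le|\mathcal X|$, compute the empirical covariance $\hat\rho(A,j,k)$. Add $j$ to $T$ if $|\hat\rho(A,j,k)|>\varepsilon$ for some $k$.
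4. Repeat from step 2 until no unused monomial is left. Output $T$.

The *population version* uses exact covariances and $\varepsilon=0$.

**Lemma 4.1.** *There is an absolute constant $C_*$ such that the following holds with probability at least $1-\delta$ when $n\ge C_*\varepsilon^{-2}\log(p|\mathcal X|/\delta)$. Algorithm 1 runs in time $O(|\mathcal X|r^2pn)$ and outputs a set $T\subseteq S$ at which every test has absolute value at most $2\varepsilon$.*

*Proof.* Each of the $O(|\mathcal X|p^3)$ tests is determined by three means of variables in $[-1,1]$. By Hoeffding's inequality and a union bound, all these means are estimated within $\varepsilon/3$. Every test is then estimated within $\varepsilon$. A test at $T\subseteq S$ with $j\notin S$ is zero, so no irrelevant variable is added. Hence $O(r^2)$ monomials are used, each at cost $O(|\mathcal X|pn)$. At termination, all empirical tests at $T$ are at most $\varepsilon$ in absolute value. ∎

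Fix a model and take $\varepsilon$ below half of the smallest non-zero absolute value of a test among the relevant variables. The same argument shows that $O(\log p)$ samples reproduce the population output.

## 5 Analysis of the Iterated Test: An Exact Criterion

**Definition 1.** The model is *blind* if $Y$ is independent of each single $X_j$ for every $\gamma>0$. Equivalently, all marginal tests vanish identically in $\gamma$.

**Definition 2.** A component of the interaction graph is *balanced* if all its variables are fair coins with $\ell_j=0$. Let $S_0$ be the union of the balanced components.

In particular, $S_0=\emptyset$ if no relevant variable is a fair coin.

**Theorem 5.1.** *Consider any model (1).*

1. *If the model is not blind, the population version of Algorithm 1 outputs exactly $S\setminus S_0$ for all but finitely many $\gamma>0$. If it is blind, the output is empty for every $\gamma$.*
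2. *If the model is blind and $S_0\ne S$, then $\ell_\emptyset=0$ and $m=m^*$. Hence, for any $\alpha,\beta$ and any distribution with $S_0\neq S$, at most one intercept $c$ gives a blind model.*
3. *If the variables are $\pm1$-valued, none is a fair coin, and $f$ has the USP at one non-zero value, then the model is not blind.*

The proof is in Appendix A.1. Parts 1 and 3 give the recovery guarantee of [1, Theorem 5.1], with the USP needed at only one value. Parts 1 and 2 give recovery with no sign condition at all.

The two obstructions in the theorem are not specific to our algorithm. Take $p=rN$ independent variables in $r$ blocks, where block $j$ consists of $N$ variables distributed as $X_j$. Place the relevant variable uniformly at random in each block. A *statistical query* of tolerance $\xi$ returns the mean of a function $\chi(X,Y)\in[-1,1]$ with error at most $\xi$.

**Proposition 5.2.** *Suppose the model is blind or $S_0\neq\emptyset$. For every $\gamma$ there is a valid oracle against which any algorithm making $Q$ statistical queries finds $S$ with probability at most $Q/(N\xi)^2+1/N$.*

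The proof is in Appendix A.2. This bounds the number of queries, and does not exclude sub-quadratic algorithms outside the query model such as [11].

**Exceptional scales do occur.** Let $X_1,X_2$ be i.i.d. biased signs and put $f=\sigma^{-1}(3/4+\epsilon Z_1Z_2)$ with small $\epsilon>0$. Every function of two signs is quadratic. This one is positive with a unique maximizer, so it has the USP at its maximum. Yet all marginal tests vanish at $\gamma=1$.

**Degree two is the limit.** Let three independent signs each equal $1$ with probability $1/3$. The indicator that exactly one of them equals $1$ is a cubic polynomial, and it is independent of each sign. The corresponding model is blind for every intercept.

**Remark.** Parts 1 and 2 hold, with the same proof, for any real analytic link with $\sigma'(0)\sigma'''(0)\ne0$. The exceptional scales are then finite in number on each bounded interval. The corresponding remark in [1] asks for more than $2^s$ non-zero Taylor coefficients.

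## 6 Finite Sample Complexity for the Logistic Link

Rescaling $\gamma$ lets us assume $\|f\|=1$, so that $\gamma$ is the root mean square of the log-odds. We measure the weakest relevant variable by
$$
a=\min_{j\in S}\Big(\|\ell_j\|^2+\sum_ib_{ij}^2\Big)^{1/2}\in(0,1].
$$

**Definition 3.** The variable $X_j$ is *$K$-regular* if $\operatorname{sd}(X_j)\ge1/K$, $\operatorname{sd}(Z_j^2)\ge1/K$, and every unit vector of $L_j$ can be written as $u(X_j-\mathbb EX_j)+u'(X_j^2-\mathbb EX_j^2)$ with $|u|+|u'|\le K$.

Every predictor other than a fair coin is $K$-regular for some $K$. A sign whose bias is at distance at least $\delta_0$ from $0$, $1/2$ and $1$ is $(1/\delta_0)$-regular.

**Theorem 6.1.** *For every $K\ge1$ there is a constant $C_0$ with the following property. Suppose the relevant variables are $K$-regular and $\|f\|=1$. Let $\Gamma\ge1$ and $0<\eta\le1/2$, and put*
$$
\varepsilon_0=\Big(\frac{a\eta}{r\Gamma}\Big)^{C_0\Gamma}.
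$$
*Then both statements below hold for all $\gamma\in(0,\Gamma]$ outside a set of Lebesgue measure at most $\eta$.*

1. *Let $0<\varepsilon\le\varepsilon_0$, and suppose some marginal test exceeds $2\varepsilon$ in absolute value. Given $n\ge C_*\varepsilon^{-2}\log(p|\mathcal X|/\delta)$ samples, Algorithm 1 outputs $S$ in time $O(|\mathcal X|r^2pn)$ with probability at least $1-\delta$.*
2. *Some marginal test exceeds $2\varepsilon_0$ in absolute value, provided that*
$$
\|\ell_\emptyset\|+|m-m^*|\ \ge\ \operatorname{sd}(f)/K. \tag{7}
$$

Condition (7) is invariant under rescaling $f$. For any $\alpha,\beta$ it excludes only an interval of intercepts of length at most $2\operatorname{sd}(f)/K$.

The proof is in Appendix A.3. Its main difficulty is that the Taylor coefficients in (3) may be polynomially small in $r$. Applying an analytic small-ball estimate directly would then put a factor $\log r$ in the exponent. To avoid this, we construct for each $T$ a combination of tests whose whole Laplace transform is as small as its leading coefficients. We then show that only polynomially many of the $2^r$ sets $T$ need to be considered as $\gamma$ varies.

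**Comparison with [1].** Consider the setting of [1], where $f$ is not normalized, its non-zero coefficients lie between two positive constants in absolute value, and $\delta_0$ is fixed. Then $\|f\|=O(s)$, and $1/a=O(s)$ after normalization. Assume (7).

- Taking $\Gamma=1$ gives $n=(s/\eta)^{O(1)}\log p$ on all but a fraction $\eta$ of the interval $(0,1/\|f\|]$, which has length $\Omega(1/s)$. The bound of [1, Theorem 6.1] for the piecewise linear link is exponential in $r$, and the measure of scales it guarantees is $O(1/s)$.
- Taking $\Gamma=\max(1,\|f\|)$, and shrinking $\eta$ by a constant factor if needed, gives $n=(s/\eta)^{O(1+\|f\|)}\log p$ on all but a fraction $\eta$ of $(0,1]$.

**The dependence on $\Gamma$ must be exponential.** Let $f$ be $2+x_1x_2$ divided by its norm, so that $f\ge1/3$. For $\gamma\ge\Gamma/2$, all $n$ labels equal $1$ with probability at least $1-ne^{-\Gamma/6}$. No method can then locate the pair among i.i.d. variables from $o(e^{\Gamma/6})$ samples.

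## 7 Conclusion

For quadratic logistic models with independent features and a typical scale, linear-time recovery by correlation tests has exactly two obstructions. One is a balanced component of fair coins. The other is blindness, which can otherwise occur at only one intercept. Away from these cases, polynomially many samples suffice at bounded signal strength. We have not optimized $C_0$. It remains open whether the sample size can be reduced to $e^{O(\Gamma)}$ times a fixed polynomial, and how far independence can be relaxed.

## A Appendix

### A.1 Proof of Theorem 5.1

**Part 1.** The claim for blind models is immediate, so assume the model is not blind.

Let $j\in S_0$. Negating every $Z_i$ in the component of $j$ preserves the distribution of $X$, the value of $f$, and all variables outside the component. It exchanges the two values of $X_j$. Hence

$$
X_j\text{ is independent of }(Y,X_{S\setminus S_0})\quad\text{for every }j\in S_0. \tag{8}
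$$

The same holds for $j\notin S$. So the output $T$ is contained in $S\setminus S_0$.

Multiply any test by $\prod_v(1+e^{\gamma v})$, where $v$ ranges over the values of $f$. The result is a finite real linear combination of real exponentials in $\gamma$. It therefore vanishes identically or has finitely many real zeros. Discard the zeros of all tests of the second kind.

For any remaining $\gamma$, the output $T$ is non-empty, and all tests at $T$ vanish identically. If $T=S$ we are done. Otherwise (3) gives
$$
\mathbb E[f\Psi]=\mathbb E[f^3\Psi]=0\qquad\text{for all }\Psi\in\mathcal H_T .
$$
Taking $\Psi=\ell+w$ gives $\ell=w=0$ by orthogonality. Since $T$ contains a relevant variable and $w=0$, we have $\tau>0$. Taking $\Psi=(g-m)V$ and using (5) now gives $V=0$.

Every $j\in U$ is relevant, so $d_j>0$. The terms of $V$ are orthogonal, and therefore $Z_j^2=1$ for all $j\in U$. Since $\ell=w=0$, the set $U$ is a union of balanced components. Thus $T=S\setminus S_0$.

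**Part 2.** In a blind model all tests at $\emptyset$ vanish identically. As above, $\ell_\emptyset=0$, and $V_\emptyset=0$ would imply $S=S_0$. So $V_\emptyset\ne0$, and (6) gives $m=m^*$.

**Part 3.** Suppose the USP holds at $v\ne0$ and the model is blind. All odd Taylor coefficients of $\sigma$ are non-zero, so $\mathbb E[f^kZ_j]=0$ for every $j$ and every odd $k$. Since $-v$ is not a value of $f$, some odd polynomial equals $1$ at $v$ and $0$ at all other values of $f$. Hence $\mathbb E[Z_j\mid f=v]=0$. That is, conditioning on $f=v$ does not change the law of any single $X_j$.

The event $f=v$ is exactly the event that the monomials of $f$ have prescribed signs. It is a product of events over the components. On a component $\mathcal C$, it confines $X_{\mathcal C}$ to a single point $y$, or to a pair $\{y,-y\}$ with $|\mathcal C|\ge2$.

A single point changes the marginal laws. In the case of a pair, let $o_j=\log\big(\Pr(X_j=y_j)/\Pr(X_j=-y_j)\big)$. The marginals are unchanged only if $\sum_{i\in\mathcal C}o_i=o_j$ for every $j\in\mathcal C$. Summing over $j$ gives $(|\mathcal C|-1)\sum_io_i=0$, so every $o_j$ is zero. These variables are then fair coins, a contradiction. ∎

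### A.2 Proof of Proposition 5.2

Let $U=S$ if the model is blind, and $U=S_0$ otherwise. Put $T=S\setminus U$ and reveal the positions of the variables in $T$. By Definition 1 or (8), each $X_j$ with $j\in U$ is independent of $(Y,X_T)$. In the Efron–Stein decomposition $F=\sum_IF_I$ of $F=\sigma(\gamma f)$, we therefore have $F_I=0$ whenever $|I\cap U|=1$.

Compare with the null model in which $\Pr(Y=1\mid X)=\mathbb E[F\mid X_T]$. For a query $\chi$, let $J(x)=\chi(x,1)-\chi(x,0)$. If $\pi$ is the placement of the relevant variables, the two means of $\chi$ differ by
$$
\sum_{|I\cap U|\ge2}\mathbb E[J_{\pi(I)}F_I].
$$
For such $I$, the set $\pi(I)$ takes any given value with probability at most $N^{-2}$. Distinct sets $I$ occupy distinct collections of blocks. By Cauchy–Schwarz, the mean square of the difference over $\pi$ is at most $\operatorname{Var}(F)\|J\|^2N^{-2}\le N^{-2}$.

Let the oracle give the null answer whenever that is valid. Fix the randomness of the algorithm and consider its run against null answers. With probability at least $1-Q/(N\xi)^2$, all those answers are valid. The output of that run does not depend on the positions of $U$, so it is correct with probability at most $1/N$. ∎

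### A.3 Proof of Theorem 6.1

In this section, $C$ and the constants in $O(\cdot)$ depend only on $K$, and may change from line to line.

We first record a moment bound. Every polynomial $P$ of degree at most two in $X_S$ satisfies

$$
\|P\|_{L^k}\le Ck\|P\|\qquad(k\ge1). \tag{9}
$$

To see this, decompose $P$ as in (2). Regularity gives $|\ell_j|\le2K\|\ell_j\|$, so Hoeffding's inequality controls $\sum_j\ell_j$. The interaction part is controlled by the Hanson–Wright inequality [13]. For independent centered $|Z_j|\le2K$ and a matrix $B$ with zero diagonal, it states that
$$
\Pr(|Z^{\mathsf T}BZ|>t)\le2\exp\big(-C^{-1}\min\{t^2/\|B\|_F^2,\ t/\|B\|_{\rm op}\}\big).
$$

By (9), there is $c_0\in(0,1/4]$ depending only on $K$ such that $\mathbb Ee^{4c_0|P|}\le2$ whenever $\|P\|\le1$. From now on, $\zeta$ is any complex number with $|\operatorname{Re}\zeta|\le c_0$. Let $P,\Delta$ be quadratics with $\|P\|\le 1$ and $\|P+\Delta\|\le1$. Taylor's formula with integral remainder, Hölder's inequality and (9) give

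$$
\begin{gathered}
\|e^{\zeta P}\|\le C,\qquad \|e^{\zeta(P+\Delta)}-e^{\zeta P}\|\le C|\zeta|\,\|\Delta\|,\\
\|e^{\zeta(P+\Delta)}-e^{\zeta P}(1+\zeta\Delta)\|\le C|\zeta|^2\|\Delta\|^2 .
\end{gathered} \tag{10}
$$

Fix $T\subsetneq S$ and use the notation of Section 3.1. Regularity also gives

$$
K^{-1}\Big(\sum_{j\in U}d_j^2\Big)^{1/2}\le D\le C\|q\|^2\le C. \tag{11}
$$

The first lemma says that $D$ controls the correlation of $e^{\zeta q}$ with single variables, with no loss in $r$.

**Lemma A.1.** *For every $\Lambda\in\bigoplus_{j\in U}L_j$, we have $|\mathbb E[e^{\zeta q}\Lambda]|\le C|\zeta|^2D\|\Lambda\|$.*

*Proof.* For $j\in U$ write $q=q_j+Z_jh_j$, where $h_j=\sum_{i\in U}b_{ij}Z_i$. The pair $(q_j,h_j)$ is independent of $X_j$, and $\|Z_jh_j\|^2=\|h_j\|^2=d_j$. Put $v_j=\mathbb E[e^{\zeta q}Z_j]$. Two applications of (10) give
$$
v_j=\zeta\,\mathbb E[e^{\zeta q_j}h_j]+O(|\zeta|^2d_j)=\zeta\,\mathbb E[e^{\zeta q}h_j]+O(|\zeta|^2d_j)=\zeta\sum_{i\in U}b_{ij}v_i+O(|\zeta|^2d_j).
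$$
Let $B=(b_{ij})_{i,j\in U}$. By (11), the vector $(I-\zeta B)v$ has Euclidean norm at most $C|\zeta|^2D$.

The matrix $B$ is real symmetric, with $\|B\|_{\rm op}\le\sqrt2\|q\|\le2$. Hence $I-\zeta B$ is normal, and its eigenvalues have real part at least $1/2$. Its inverse has norm at most $2$, so $v$ has Euclidean norm at most $C|\zeta|^2D$.

If $\dim L_j=2$, complete $Z_j$ to an orthonormal basis $Z_j,Z_j'$. Then $Z_j'$ is orthogonal to $e^{\zeta q_j}(1+\zeta Z_jh_j)$, so (10) gives $\mathbb E[e^{\zeta q}Z_j']=O(|\zeta|^2d_j)$. Expand $\Lambda$ in the basis $\{Z_j,Z_j'\}$ and apply Cauchy–Schwarz and (11). ∎

The proof used the normalization only through $\|q\|\le1$. If $q_\emptyset\ne0$, apply the lemma to $q_\emptyset/\|q_\emptyset\|$ and use Cauchy's estimate for the third derivative at $\zeta=0$. After rescaling, this gives $|\mathbb E[q_\emptyset^3V_\emptyset]|\le C\|q_\emptyset\|\|V_\emptyset\|^2$. In all cases, therefore,

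$$
|m^*|\le C\operatorname{sd}(f). \tag{12}
$$

Call $T\subsetneq S$ *admissible* if $T\neq\emptyset$, or if $T=\emptyset$ and (7) holds.

**Lemma A.2.** *For every admissible $T$ there are a real $\Psi\in\mathcal H_T$ with $\|\Psi\|=1$ and a number $W\ge a^3/C$ such that*

$$
|\mathbb E[e^{\zeta f}\Psi]|\le CW(1+|\zeta|)^3\qquad\text{and}\qquad\max\{|\mathbb E[f\Psi]|,|\mathbb E[f^3\Psi]|\}\ge W/C. \tag{13}
$$

*Proof.* We begin with two upper bounds. For a unit vector $\Psi\in\mathcal H_T$, let $\Phi=\mathbb E[e^{\zeta(\ell+q)}\Psi\mid X_T]$. For fixed $X_T$, the function $\Psi$ lies in $\bigoplus_{j\in U}L_j$. Lemma A.1 and (10) give
$$
\|\Phi\|\le C(1+|\zeta|)^2(\|\ell\|+D),\qquad \mathbb E[e^{\zeta f}\Psi]=\mathbb E[e^{\zeta g}\Phi]+O(|\zeta|\|w\|).
$$
It follows that

$$
|\mathbb E[e^{\zeta f}\Psi]|\le C(1+|\zeta|)^3\big(\|w\|+\|\ell\|+D\big). \tag{14}
$$

Call $\Psi$ *centered* if $\mathbb E[\Psi\mid X_U]=0$. In that case $\mathbb E\Phi=0$. We may then replace $e^{\zeta g}$ by $e^{\zeta g}-e^{\zeta m}$, whose norm is at most $C|\zeta|\tau$. So for centered $\Psi$,

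$$
|\mathbb E[e^{\zeta f}\Psi]|\le C(1+|\zeta|)^3\big(\|w\|+\tau(\|\ell\|+D)\big). \tag{15}
$$

Applying the definition of $a$ to a variable $j\in U$, we also get

$$
a^2\le\|\ell+w\|^2+d_j\le\|\ell+w\|+KD. \tag{16}
$$

Let $\theta\in(0,1)$ be a small constant depending on $K$. It is fixed in Cases 3 and 4, where the constants in $O(\theta)$ do not depend on $\theta$.

**Case 1:** $\|\ell+w\|\ge\theta D$. Take $W=\|\ell+w\|$, which is at least $a^2/C$ by (16), and take $\Psi=(\ell+w)/W$. Then $\mathbb E[f\Psi]=W$, and (14) gives the upper bound in (13).

In the remaining cases $\|\ell+w\|<\theta D$. Hence $\|\ell\|<\theta D$, and $D\ge a^2/C$ by (16). If $T\ne\emptyset$, applying the definition of $a$ to a variable of $T$ gives $a\le\tau+\|w\|$. Consequently

$$
\|w\|+\tau D\ge a\min(1,D)\ge a^3/C\qquad(T\neq\emptyset). \tag{17}
$$

**Case 2:** $T\ne\emptyset$ and $\|w\|\ge\theta\tau D$. Take $W=\|w\|$, which is at least $a^3/C$ by (17). The function $\Psi=w/W$ is centered and $\mathbb E[f\Psi]=W$. The upper bound follows from (15).

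**Case 3:** $T\ne\emptyset$ and $\|w\|<\theta\tau D$. Take $W=\tau D$, which is at least $a^3/C$ by (17). The function $\Psi=(g-m)V/W$ is a centered unit vector, so (15) gives the upper bound. By independence,
$$
\mathbb E[(g+\ell+q)^3(g-m)V]=3\,\mathbb E[g^2(g-m)]\,\mathbb E[(\ell+q)V]+3\tau^2\,\mathbb E[(\ell+q)^2V].
$$
By (4), (9) and Hölder's inequality,
$$
\begin{gathered}
\mathbb E[g^2(g-m)]=\mathbb E[(g-m)^2(g+m)]=O(\tau^2),\\
\mathbb E[(\ell+q)V]=O(\|\ell\|D),\qquad \mathbb E[(\ell+q)^2V]=D^2+O(\|\ell\|D).
\end{gathered}
$$
Similarly, $\|f^3-(f-w)^3\|=O(\|w\|)$. Therefore
$$
\mathbb E[f^3\Psi]=3\tau D+O(\tau\|\ell\|+\|w\|)=(3+O(\theta))W.
$$
This is at least $W$ when $\theta$ is small.

**Case 4:** $T=\emptyset$. Here $w=0$. Take $W=D$ and $\Psi=V/D$, so that (14) gives the upper bound. By (12) and (7),
$$
1=\|f\|\le|m|+\operatorname{sd}(f)\le|m-m^*|+C\operatorname{sd}(f)\le C_1\big(\|\ell\|+|m-m^*|\big),
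$$
where $C_1$ does not depend on $\theta$. Since $\|\ell\|<\theta D=O(\theta)$, we get $|m-m^*|\ge1/(2C_1)$ for small $\theta$. By (6) and (9),
$$
\mathbb E[f^3\Psi]=3(m-m^*)D+O(\|\ell\|)=\big(3(m-m^*)+O(\theta)\big)W .
$$
Its absolute value is at least $W/C_1$ when $\theta$ is small. ∎

The next lemma turns (13) into a lower bound at most scales.

**Lemma A.3.** *Let $\Psi,W$ be as in Lemma A.2, and put $R(\gamma)=\mathbb E[\sigma(\gamma f)\Psi]$. For all $\Gamma\ge1$ and $u>0$,*
$$
\operatorname{meas}\{\gamma\in(0,\Gamma]:|R(\gamma)|\le uW\}\le C\Gamma\,u^{1/(C\Gamma)}.
$$

*Proof.* We may assume $u<1$. Let $\varphi(t)=\mathbb E[\sin(tf)\Psi]$. Apply Cauchy's estimates to (13) on discs of radius $c_0$ centered on the imaginary axis. Together with $\varphi(0)=0$, this gives, for $t\ge0$ and $1\le k\le4$,
$$
|\varphi^{(k)}(t)|\le CW(1+t)^3,\qquad|\varphi(t)|\le CWt(1+t)^3.
$$
We use the classical formula $\sigma(x)-\frac12=\frac12\tanh\frac x2=\int_0^\infty\frac{\sin(tx)}{\sinh(\pi t)}\,dt$. Since $\mathbb E\Psi=0$, it yields

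$$
R(\gamma)=\int_0^\infty\frac{\varphi(\gamma t)}{\sinh(\pi t)}\,dt=\frac1\gamma\int_0^\infty\frac{\varphi(t)}{\sinh(\pi t/\gamma)}\,dt. \tag{18}
$$

*Small scales.* Differentiating the first integral shows that $|R^{(k)}|\le CW$ on $[0,1]$ for $1\le k\le4$. By (3) and (13), there are a constant $\gamma_0\in(0,1]$ depending only on $K$ and an index $k\in\{1,3\}$ such that $|R^{(k)}|\ge W/C$ on $[0,\gamma_0]$.

The sublevel set lemma [14] states that if a smooth real function $\phi$ has $|\phi^{(k)}|\ge1$ on an interval, then $\{|\phi|\le u\}$ has measure at most $C_ku^{1/k}$ in that interval. Hence

$$
\operatorname{meas}\{\gamma\in[0,\gamma_0]:|R(\gamma)|\le uW\}\le Cu^{1/3}. \tag{19}
$$

Applying (19) with a small constant in place of $u$, we find $\gamma_1\in[\gamma_0/2,\gamma_0]$ with $|R(\gamma_1)|\ge W/C$.

*Continuation to a half-plane.* The second integral in (18) is holomorphic for $\operatorname{Re}\gamma>0$. Put $y=\operatorname{Re}(1/\gamma)=\operatorname{Re}\gamma/|\gamma|^2$. The inequality $|\sinh z|\ge\sinh(\operatorname{Re}z)$ gives
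$$
|R(\gamma)|\le CW|\gamma|^{-1}(y^{-2}+y^{-5})\le C_2W|1+\gamma|^9\qquad\text{for }\operatorname{Re}\gamma\ge\gamma_0/4,
$$
with a constant $C_2\ge1$. Define
$$
H(z)=\frac{R(z+\gamma_0/4)}{C_2W(1+z+\gamma_0/4)^9},\qquad x_1=\gamma_1-\gamma_0/4\ge\gamma_0/4 .
$$
Then $|H|\le1$ for $\operatorname{Re}z>0$, and $-\log|H(x_1)|\le C_3$ for a constant $C_3\ge1$.

*Large scales.* Let $z_\nu$ be the zeros of $H$ in the right half-plane, listed with multiplicity. Dividing $H$ by its Blaschke product leaves a zero-free function bounded by $1$ [15, Chapter II]. Thus
$$
-\log|H(z)|=\psi(z)+\sum_\nu G_\nu(z),\qquad G_\nu(z)=\log\Big|\frac{z+\bar z_\nu}{z-z_\nu}\Big|\ge0,
$$
where $\psi$ is non-negative and harmonic.

Let $x\in[x_1,\Gamma]$ with $H(x)\ne0$. Harnack's inequality gives $\psi(x)\le(\Gamma/x_1)\psi(x_1)$. Next put $y_\nu(x)=4x\operatorname{Re}z_\nu/|x+z_\nu|^2$. Then
$$
2G_\nu(x)=-\log(1-y_\nu(x)),\qquad y_\nu(x)\le(\Gamma/x_1)\,y_\nu(x_1).
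$$
For $0\le y<1$ we have $y\le-\log(1-y)\le y\,(1-\log(1-y))$. It follows that
$$
G_\nu(x)\le\frac{\Gamma}{x_1}G_\nu(x_1)\big(1+2G_\nu(x)\big).
$$
The weights $\omega_\nu=G_\nu(x_1)/C_3$ sum to at most $1$. Adding up the bounds gives
$$
-\log|H(x)|\le\frac{C_3\Gamma}{x_1}\Big(1+2\sum_\nu\omega_\nu G_\nu(x)\Big).
$$
Set $\kappa=x_1/(4C_3\Gamma)$. By convexity of the exponential,
$$
|H(x)|^{-\kappa}\le e^{1/4}\Big(1+\sum_\nu\omega_\nu e^{G_\nu(x)/2}\Big).
$$
Since $e^{G_\nu(x)}\le1+2\Gamma/|x-\operatorname{Re}z_\nu|$, the integral of $e^{G_\nu/2}$ over $[x_1,\Gamma]$ is at most $5\Gamma$. Therefore $\int_{x_1}^\Gamma|H|^{-\kappa}\le C\Gamma$. By Markov's inequality, the part of $[x_1,\Gamma]$ where $|H|\le u$ has measure at most $C\Gamma u^\kappa$.

For $\gamma\in[\gamma_1,\Gamma]$, the inequality $|R(\gamma)|\le uW$ implies $|H(\gamma-\gamma_0/4)|\le u$. Together with (19), this proves the lemma. ∎

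*Proof of Theorem 6.1.* Put $\lambda=a\eta/(r\Gamma)\le1/2$, so that $\varepsilon_0=\lambda^{C_0\Gamma}$. We take $C_0\ge1$, and the constants $C$ below do not depend on it.

Call a test *basic* if it has $k\le2$ and involves only variables in $S$. There are at most $2r^3$ basic tests. Say that $T$ is *$t$-stuck at $\gamma$* if every basic test at $T$ has absolute value at most $t$.

**Step 1: a fixed set is rarely stuck.** Let $T$ be admissible. The space $\mathcal H_T$ has an orthonormal basis of at most $2r^3$ products. In each product, the first factor is one of $1,Z_i,Z_i',Z_iZ_{i'}$ with distinct $i,i'\in T$. The second is $Z_j$ or $Z_j'$ with $j\in U$.

By regularity, each basis element is a combination of functions $A\,(X_j^k-\mathbb EX_j^k)$ with $k\le2$, whose coefficients have absolute sum at most $C$. So if $T$ is $4\varepsilon_0$-stuck at $\gamma$, the function $R$ of Lemma A.3 satisfies $|R(\gamma)|\le Cr^3\varepsilon_0$. Since $W\ge a^3/C$,

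$$
\operatorname{meas}\{\gamma\in(0,\Gamma]:T\text{ is }4\varepsilon_0\text{-stuck}\}\le C\Gamma\Big(\frac{Cr^3\varepsilon_0}{a^3}\Big)^{1/(C\Gamma)}\le C\lambda^{C_0/C-4}. \tag{20}
$$

**Step 2: few sets matter.** Cover $[\eta/2,\Gamma]$ by at most $C/\lambda$ intervals $[y,2y]\subset(0,\Gamma]$. The disc with center $3y/2$ and radius $y$ lies in the sector $|\arg\gamma|\le\pi/4$. In that sector, $\sigma(\gamma v)$ is holomorphic and bounded by an absolute constant, uniformly in real $v$.

Truncating the Taylor series therefore approximates each basic test on $[y,2y]$ within $\varepsilon_0$ by a real polynomial. Its degree is at most $C\log(1/\varepsilon_0)\le CC_0\lambda^{-2}$.

Cut each interval at the points where one of its non-constant approximating polynomials equals $\pm3\varepsilon_0$. This produces at most $CC_0\lambda^{-6}$ open pieces in total. On each piece, the collection of polynomials with absolute value at most $3\varepsilon_0$ does not change.

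Suppose some admissible $T$ is $2\varepsilon_0$-stuck at one point of a piece. The polynomials of its tests are at most $3\varepsilon_0$ in absolute value at that point, and hence on the whole piece. So the same $T$ is $4\varepsilon_0$-stuck on the whole piece, and (20) bounds the length of the piece.

Let $\mathcal E$ be the set of $\gamma\in(0,\Gamma]$ at which some admissible set is $2\varepsilon_0$-stuck. We have shown that
$$
\operatorname{meas}(\mathcal E)\le\eta/2+CC_0\lambda^{C_0/C-10}.
$$
Since $\lambda\le\eta\le1/2$, this is at most $\eta$ once $C_0$ is large enough in terms of $K$.

**Step 3: conclusion.** Let $\gamma\in(0,\Gamma]\setminus\mathcal E$. For part 1, Lemma 4.1 shows that, with probability at least $1-\delta$, the algorithm outputs in the stated time a set $T\subseteq S$ at which every test is at most $2\varepsilon\le2\varepsilon_0$ in absolute value. Some marginal test exceeds $2\varepsilon$, so $T\ne\emptyset$. If $T\neq S$, then $T$ would be admissible and $2\varepsilon_0$-stuck, contrary to $\gamma\notin\mathcal E$. Hence $T=S$.

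For part 2, condition (7) makes $\emptyset$ admissible. It is therefore not $2\varepsilon_0$-stuck at $\gamma$, which means that some marginal test exceeds $2\varepsilon_0$ in absolute value. ∎
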